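# A left-inverse proof of the condition bound for multiple local weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang stabilize locally linear embedding by using several approximately optimal weight vectors in each neighborhood. Their main theorem bounds the condition number of the matrix of these vectors. This paper proves the theorem from one matrix identity. The weight vectors are obtained by scaling and translating an orthonormal system, and the sum-to-one constraint allows a linear map to undo the translation. The proof covers all parameter values for which the original bound is defined. It gives a sharper bound, which is asymptotically exact when arbitrary translations are allowed. The same identity also makes their comparison with local tangent space alignment explicit, for neighborhoods whose affine dimension is at least the target dimension.

*Keywords:* Manifold learning; Weight vector; Condition number; Left inverse

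## 1. Introduction

Local methods for nonlinear dimensionality reduction record linear relations among nearby data points and then look for low-dimensional points satisfying the same relations. Locally linear embedding (LLE) [3,4] records one relation in each neighborhood, in the form of a weight vector that reconstructs a point from its neighbors. Local tangent space alignment (LTSA) [8] records a whole subspace of relations.

One relation may be too few to determine the local geometry. Zhang and Wang [7] therefore introduced multiple weight vectors, and Wang and Zhang [6] extended the construction to the one-parameter family behind their algorithm NEML. Multiple weights also appear in the later method of Lin and Chen [1]. The central result of [6] is that the constructed vectors have small reconstruction errors and are linearly independent in a quantitative sense. The error estimate is immediate from the construction. The independence is Theorem 3.1 of [6], an upper bound on the condition number of the weight matrix $W$.

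The proof in [6], which is the only one we know for the whole family, spends its effort on the smallest singular value. It applies the reverse triangle inequality to $Wy$, bounds the error term by $\|Wy\|$ itself using the column sums of $W$ and the Cauchy–Schwarz inequality, and then solves the resulting implicit inequality.

Our aim is to replace these steps by one multiplication. The weight vectors have the form $w^{(\ell)}=aq_\ell+u$ with orthonormal $q_\ell$. On vectors $w$ whose entries sum to one, the translation $w\mapsto w-u$ agrees with the linear map $w\mapsto w-u\mathbf 1^Tw$. This gives a left inverse of $W$, and the theorem follows by taking norms. The original proof is already elementary and short, so the saving in length is modest. The gain is that no implicit inequality remains, while the conclusion becomes stronger.

The use of the column sums is due to Wang and Zhang [6]. Writing a translation as a linear map is the classical device of homogeneous coordinates, and bounding a condition number through a left inverse is standard. There are also general results on rank-one modifications, such as Meyer's pseudoinverse formulas [2] and Wadenbäck's singular value relation for a square orthogonal matrix plus a rank-one matrix [5]. Neither is needed here, and no result of [6] is assumed.

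Section 2 fixes the notation. Section 3 recalls the multiple weights and states the main theorem. Section 4 applies the same identity to the comparison with LTSA, and Section 5 gives two examples on sharpness. The proofs are in the Appendix.

## 2. The local reconstruction weights

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\mathbf 1_k$ is the vector of $k$ ones. A matrix with $k$ columns has singular values $\sigma_1\ge\cdots\ge\sigma_k=\sigma_{\min}$, zeros included.

Let $x_0\in\mathbb R^m$ have neighbors $x_1,\dots,x_k$, and suppose that
$$G=[x_1-x_0,\dots,x_k-x_0]\ne0 .$$
A *weight vector* is a vector $w\in\mathbb R^k$ with $\mathbf 1_k^Tw=1$. Its reconstruction error is $\|x_0-\sum_jw_jx_j\|=\|Gw\|$. For $\gamma>0$, the regularized weight vector of LLE [4] is
$$w(\gamma)=\frac{y(\gamma)}{\mathbf 1_k^Ty(\gamma)},\qquad (G^TG+\gamma\|G\|_F^2I)\,y(\gamma)=\mathbf 1_k .$$
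The denominator is positive because the coefficient matrix is positive definite. We use no property of $w(\gamma)$ except that it is a weight vector.

The independence of the columns of a matrix $W$ is measured by $\operatorname{cond}(W)=\|W\|/\sigma_{\min}(W)$. If $LW=aI$ with $a\neq0$, then $|a|\,\|y\|\le\|L\|\,\|Wy\|$ for all $y$, so
$$\sigma_{\min}(W)\ge\frac{|a|}{\|L\|},\qquad \operatorname{cond}(W)\le\frac{\|W\|\,\|L\|}{|a|}. \tag{2.1}$$

## 3. Conditioning of multiple local weight vectors

We first recall the construction in [6]. Fix $0\le r<k$ and put $s=k-r$. Let $V_0\in\mathbb R^{k\times s}$ consist of orthonormal right singular vectors of $G$ for its $s$ smallest singular values, and set
$$v_0=V_0^T\mathbf 1_k,\qquad \alpha=\|v_0\|/\sqrt s .$$
The vectors $v_0$ and $\alpha\mathbf 1_s$ have equal length, so the Householder reflection $H$ along their difference exchanges them. If they coincide, take $H=I$. Then $Q=V_0H$ satisfies
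$$Q^TQ=I,\qquad \mathbf 1_k^TQ=\alpha\mathbf 1_s^T,\qquad \|GQ\|=\sigma_{r+1}(G).$$

For a real parameter $\lambda$, put
$$a=1+\frac{\lambda(1-\alpha)}{\alpha},\qquad c=(1-\lambda)(1-\alpha),\qquad u=c\,w(\gamma). \tag{3.1}$$
If $\alpha=0$, only $\lambda=0$ is admitted, with $a=1$. The vectors of [6, Eq. (3.17)] are the columns of
$$W=[w^{(1)},\dots,w^{(s)}]=aQ+u\mathbf 1_s^T. \tag{3.2}$$
They are weight vectors because $a\alpha+c=1$. The triangle inequality gives their approximate optimality,
$$\|Gw^{(\ell)}\|\le|c|\,\|Gw(\gamma)\|+|a|\,\sigma_{r+1}(G),$$
which is [6, Eq. (3.16)] for $\lambda=0$ and [6, Eq. (3.18)] for $\lambda=\alpha>0$.

Their independence depends only on the form (3.2) and on the column sums, so we state the theorem in that generality.

**Theorem 3.1.** *Let $Q\in\mathbb R^{k\times s}$ have orthonormal columns, let $a\ne0$ and $u\in\mathbb R^k$, and suppose that every column of $W=aQ+u\mathbf 1_s^T$ sums to one. Put $b=\max(|a|,1)$. Then $W$ has full column rank and*
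$$\operatorname{cond}(W)\le\frac{(|a|+\sqrt s\,\|u\|)(1+\sqrt k\,\|Q^Tu\|)}{|a|}\le\frac{(b+\sqrt k\,\|u\|)^2}{|a|}. \tag{3.3}$$

The proof is in the Appendix. With the values (3.1), the outer inequality reads
$$\operatorname{cond}(W)\le\frac{\bigl(b+|(1-\lambda)(1-\alpha)|\sqrt k\,\|w(\gamma)\|\bigr)^2}{\left|1+\dfrac{\lambda(1-\alpha)}{\alpha}\right|},$$
which is exactly Theorem 3.1 of [6]. The hypothesis $a\neq0$ says only that this denominator does not vanish. When $a=0$, all the columns of $W$ coincide.

The first bound in (3.3) is strictly smaller than the second whenever $s<k$ and $u\ne0$. It also explains the square in the original bound. One factor comes from $W$, and the other comes from a left inverse whose transpose has the same form as $W$: a multiple of $Q$ plus a matrix of rank at most one.

## 4. Comparison with LTSA

Let $1\le d<k$ be the target dimension, and construct $W$ as in Section 3 with $r=d$. Let $\overline X$ be the matrix $[x_0,\dots,x_k]$ with its mean column subtracted from each column. Assume that $\sigma_d(\overline X)>0$, that is, the neighborhood has affine dimension at least $d$. Let $V$ consist of $d$ leading orthonormal right singular vectors of $\overline X$. These are orthogonal to $\mathbf 1_{k+1}$, since $\overline X\mathbf 1_{k+1}=0$.

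The local relations of LTSA form the orthogonal complement of $\operatorname{span}[\mathbf 1_{k+1},V]$. Let $\hat V$ be an orthonormal basis of this $(k-d)$-dimensional space. The local relations of NEML are the $k-d$ columns of
$$\tilde W=\begin{bmatrix}-\mathbf 1_s^T\\ W\end{bmatrix},\qquad\text{for which}\qquad \mathbf 1_{k+1}^T\tilde W=0,\quad \overline X\tilde W=GW .$$
Write $\operatorname{dist}(\tilde W,\hat V)$ for the sine of the largest principal angle between the two column spaces. Since the columns of $\tilde W$ are orthogonal to $\mathbf 1_{k+1}$,
$$\operatorname{dist}(\tilde W,\hat V)=\max\{\|V^Tz\|:\ z\in\operatorname{span}(\tilde W),\ \|z\|=1\}. \tag{4.1}$$

**Theorem 4.1.** *If $s=k-d$, $a\ne0$ and $\sigma_d(\overline X)>0$, then*
$$\operatorname{dist}(\tilde W,\hat V)\le\frac{\|GW\|}{\sigma_{\min}(\tilde W)\,\sigma_d(\overline X)}\le\frac{\sqrt{1+\|Q^Tu\|^2}}{|a|}\cdot\frac{\|GW\|}{\sigma_d(\overline X)}. \tag{4.2}$$

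The first inequality is what the proof of Theorem 6.1 in [6] establishes. That theorem is printed with $\sigma_d(\tilde W)$ in place of $\sigma_{\min}(\tilde W)$, and Section 5.2 shows that this index must be corrected. The second inequality comes from a left inverse, as in Theorem 3.1.

## 5. Examples

### 5.1. Sharpness of the condition bound

Fix $2\le s\le k$ and $a\ne0$. Let $e=\mathbf 1_s/\sqrt s$, and let $f$ be a unit vector orthogonal to $e$. Choose $Q$ with orthonormal columns and $Qe=\mathbf 1_k/\sqrt k$, so that $\mathbf 1_k^TQ=\sqrt{k/s}\,\mathbf 1_s^T$. For $\tau>0$ put
$$u=\frac{1-a\sqrt{k/s}}{k}\,\mathbf 1_k+\tau Qf .$$
The columns of $W=aQ+u\mathbf 1_s^T$ sum to one, and
$$We=\frac{\sqrt s}{k}\mathbf 1_k+\sqrt s\,\tau Qf,\qquad Wf=aQf .$$
Since $Qf\perp\mathbf 1_k$, we have $\|W\|\ge\sqrt s\,\tau$. The vector $y=e-(\sqrt s\,\tau/a)f$ has $\|y\|\ge\sqrt s\,\tau/|a|$ and $\|Wy\|=\sqrt{s/k}$. Hence
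$$\operatorname{cond}(W)\ge\sqrt{sk}\,\tau^2/|a| .$$
As $\tau\to\infty$, the first bound in (3.3) is asymptotic to this quantity, and the second to $k\tau^2/|a|$. Thus the first bound is asymptotically exact under the hypotheses of Theorem 3.1. We do not claim that these particular translations $u$ arise from regularized LLE weights.

### 5.2. Sharpness of the subspace bound

Take $d=1$ and the planar points
$$x_0=(0,0)^T,\quad x_1=(3,0)^T,\quad x_2=(0,2)^T,\quad x_3=(0,-2)^T .$$
The singular values of $G$ are $3,\sqrt8,0$, and $V_0$ spans the plane of the coordinate vectors $e_2,e_3$. So $\alpha=1$, $a=1$ and $u=0$ for every $\lambda$. The only unit vectors in that plane with entry sum one are $e_2$ and $e_3$. Therefore $W=[e_2,e_3]$ up to order, $\|GW\|=\sqrt8$, and $\tilde W$ has singular values $\sqrt3$ and $1$.

The rows of $\overline X$ are $\tfrac34(-1,3,-1,-1)$ and $(0,0,2,-2)$. They are orthogonal, with squared norms $27/4$ and $8$. Thus $\sigma_1(\overline X)=\sqrt8$ and $V=\pm(0,0,1,-1)^T/\sqrt2$. This vector lies in $\operatorname{span}(\tilde W)$, so $\operatorname{dist}(\tilde W,\hat V)=1$ and both inequalities in (4.2) are equalities. With $\sigma_d(\tilde W)=\sqrt3$ in the denominator, the bound would be $1/\sqrt3$ and would fail.

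## Appendix

**Proof of Theorem 3.1.** Let $L=Q^T-(Q^Tu)\mathbf 1_k^T$. Since $\mathbf 1_k^TW=\mathbf 1_s^T$,
$$LW=Q^T(W-u\mathbf 1_s^T)=aI .$$
So $W$ has full column rank, and by (2.1) and the triangle inequality,
$$|a|\operatorname{cond}(W)\le\|W\|\,\|L\|\le(|a|+\sqrt s\,\|u\|)(1+\sqrt k\,\|Q^Tu\|).$$
Each factor on the right is at most $b+\sqrt k\,\|u\|$. □

**Proof of Theorem 4.1.** Let $\tilde L=[Q^Tu,\ Q^T]$. Then
$$\tilde L\tilde W=Q^T(W-u\mathbf 1_s^T)=aI,\qquad \tilde L\tilde L^T=I+(Q^Tu)(Q^Tu)^T .$$
By (2.1), $\sigma_{\min}(\tilde W)\ge|a|/\sqrt{1+\|Q^Tu\|^2}$, which gives the second inequality. For a unit vector $z=\tilde Wy$, the singular value decomposition of $\overline X$ gives
$$\sigma_d(\overline X)\,\|V^Tz\|\le\|\overline Xz\|=\|GWy\|\le\frac{\|GW\|}{\sigma_{\min}(\tilde W)} .$$
The first inequality now follows from (4.1). □
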